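# Bethe Lower Bounds Beyond Binary Variables and Real Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straszak and Vishnoi proved that the Bethe approximation is a lower bound on the partition function of a bipartite normal factor graph with binary variables and real stable local polynomials. We prove this inequality for variables with any finite number of values. We also prove it for local functions built from log-concave sequences, which need not be real stable even in the binary case. This second class describes $b$-matchings, contingency tables and integer flows.

For both classes we show that the Bethe approximation equals the infimum of the normalized partition function over all finite covers. In particular, it dominates the capacity bound of Gurvits and Leake. As an application we obtain a closed-form lower bound on the volume of the $n$-th Birkhoff polytope that is within a factor $(1+o(1))\sqrt n$ of the truth.

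## 1 Introduction

Many counting problems ask for a sum, over assignments of values to the edges of a graph, of a product of weights attached to the vertices. This sum is the partition function of a normal factor graph. The Bethe approximation estimates it by optimizing over locally consistent marginals, and belief propagation searches for stationary points of that problem [YFW05]. The estimate is exact on trees. On other graphs it can err in either direction.

Straszak and Vishnoi [SV17] found a general condition that determines the direction. If the graph is bipartite, the variables are binary and the local functions have real stable generating polynomials, then the Bethe approximation is a lower bound. Their hypotheses exclude some basic models. The entries of a contingency table are not binary, and the binary constraint "use at most two of these three edges" is not real stable.

We prove the lower bound for such models, and for real stable local functions over arbitrary finite alphabets. The proof starts from many disjoint copies of the graph and rewires them, two edges at a time, until almost no short cycles remain. A correlation inequality lets us choose each step so that the partition function barely increases. We then show that the resulting graph has the free energy predicted by the Bethe approximation.

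## 2 Factor Graphs and Bethe Approximation

### 2.1 Factor Graphs

A *bipartite normal factor graph* (NFG) $G$ consists of a finite bipartite multigraph with factors $F=L\cup R$ and edges $E$, an alphabet $A_e=\{0,\dots,d_e\}$ with $d_e\ge1$ for each edge, and a local function
$$g_a:\prod_{e\in\partial a}A_e\to\mathbb R_{\ge0},\qquad g_a\not\equiv0,$$
for each factor. Here $\partial a$ is the set of edges at $a$. The partition function is
$$Z(G)=\sum_{\sigma\in\prod_e A_e}\ \prod_{a\in F}g_a(\sigma_{\partial a}).$$
A *random configuration* is drawn with probability proportional to its term in this sum. We call $G$ *positive* if no local function takes the value zero. The sum of the entries of a vector $c$ is denoted by $|c|$.

An *$n$-cover* of $G$ has $n$ copies of each factor. For each edge $e=ab$ it has a perfect matching between the copies of $a$ and the copies of $b$, called the *fiber* of $e$. Alphabets and local functions are inherited from $G$.

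A sequence of $n$-covers, with $n\to\infty$, is *locally tree-like* if for every $\ell$ only $o(n)$ edges lie on cycles of length at most $\ell$. Two parallel edges count as a cycle.

### 2.2 Bethe Approximation

A *pseudo-marginal* consists of distributions $\alpha_a$ on $\prod_{e\in\partial a}A_e$ and $\beta_e$ on $A_e$ such that $\beta_e$ is the $e$-marginal of $\alpha_a$ whenever $e\in\partial a$. With $\mathcal H$ denoting entropy, the Bethe partition function is defined by
$$\log Z_B(G)=\max_{\alpha,\beta}\ \sum_{a\in F}\sum_c\alpha_a(c)\log\frac{g_a(c)}{\alpha_a(c)}-\sum_{e\in E}\mathcal H(\beta_e).\tag{1}$$

Let $G$ be positive. Given a factor $a$ and distributions $m_f$ on $A_f$, called *messages*, define the distributions
$$\alpha_a^m(c)\propto g_a(c)\prod_{f\in\partial a}m_f(c_f),\qquad U_{a,e}(m)(k)\propto\sum_{c:\,c_e=k}g_a(c)\prod_{f\in\partial a\setminus e}m_f(c_f).$$
The $e$-marginal of $\alpha_a^m$ is proportional to $U_{a,e}(m)\,m_e$. Collecting the maps $U_{a,e}$ over $a\in L$ gives a map $U_L$ on $E$-tuples of messages, and $U_R$ is defined likewise. A *fixed point* of belief propagation is a pair $(u,v)$ with $u=U_L(v)$ and $v=U_R(u)$.

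### 2.3 Related Work

For permanents, the bound $Z_B\le Z$ is due to Gurvits [Gur11], building on an inequality of Schrijver. Recent refinements specific to the permanent include [Ana26, DJ26, NP26]. Ruozzi proved the bound for log-supermodular models and some ferromagnetic relatives [Ruo12, Ruo13], using Vontobel's description of $Z_B$ as an average over covers [Von13].

The closest results to ours are [SV17] and the inequalities of Anari and Oveis Gharan [AO17] and Gurvits and Leake [GL21]. The last of these treats larger alphabets as follows. Write $\mathrm{Cap}_\gamma(p)=\inf_{z>0}p(z)/z^\gamma$. If $p,q$ are real stable, have nonnegative coefficients and have degree at most $d_e$ in $z_e$, then in multi-index notation
$$\sum_\sigma\binom d\sigma^{-1}p_\sigma q_\sigma\ \ge\ \sup_{0\le\gamma\le d}\frac{\gamma^\gamma(d-\gamma)^{d-\gamma}}{d^d}\,\mathrm{Cap}_\gamma(p)\,\mathrm{Cap}_\gamma(q).\tag{2}$$
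This is what one obtains by splitting each edge into $d_e$ parallel binary edges and applying the binary theorem. The splitting preserves $Z$ but creates cycles, so (2) can be strict even for a single edge.

Capacity bounds for contingency tables and flows were proved by Brändén, Leake and Pak [BLP23]; see [LM26a, LM26b] for recent work on flows and totally unimodular polytopes. Barvinok and Rudelson [BR24] estimate the volume of a polyhedron within a factor exponential in its codimension.

Our proofs borrow several ideas.

- Comparing a graph with its universal cover through a sequence of covers is Csikvári's method for matchings [Csi17], extended by Lelarge [Lel17].
- Lemma 4.2 adapts the monotonicity and double-counting argument of Salez [Sal13] and of Leconte, Lelarge and Massoulié [LLM13].
- The local rewiring is in the spirit of the interpolation method [BGT13], and the conditioning in Lemma 5.5 is in the spirit of the pinning lemma [Mon08].
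- The contraction in Section 5.3 is the polarized form of the one in [AO17, SV17].
- Lemma 5.6 uses an induction modeled on that of Feder and Mihail [FM92]. A related coupling for binary log-concave models appears in [CG24].

## 3 Our Contribution

### 3.1 Lower Bound on the Partition Function

A real polynomial is *real stable* if it has no zero whose coordinates all have positive imaginary part. A nonnegative sequence $w$ is *log-concave* if its support is a nonempty interval and $w(k)^2\ge w(k-1)w(k+1)$ for all $k$.

**Definition 3.1.** An NFG is *stable* if, for every factor $a$, the polynomial
$$h_a(z)=\sum_c g_a(c)\prod_{e\in\partial a}\binom{d_e}{c_e}^{1/2}z_e^{c_e}$$
is real stable. It is *log-concave* if every local function has the form
$$g_a(c)=\phi_a(|c|)\prod_{e\in\partial a}w_{a,e}(c_e)$$
with $\phi_a$ and all $w_{a,e}$ log-concave. These sequences are taken to be zero outside the possible values of their arguments.

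**Theorem 3.2 (Lower Bound for Arbitrary Alphabets).** *Let $G$ be a bipartite NFG that is stable or log-concave. Then*
$$Z_B(G)\le Z(G).$$
*More precisely,*
$$Z_B(G)=\inf\{Z(H)^{1/n}:\ n\ge1,\ H\text{ an $n$-cover of }G\}.\tag{3}$$

The main theorem of [SV17] is the inequality in the stable case with all $d_e=1$. The log-concave case goes further even for binary variables. For example, "at most two of three" is log-concave, but its polynomial restricts on the diagonal to $1+3z+3z^2$, which has nonreal roots.

Log-concave NFGs also describe bounded integer flows in arbitrary directed graphs. Put the vertices in $L$, and subdivide each arc of capacity $d$ by a factor in $R$ whose two edges carry $x$ and $d-x$.

### 3.2 Consequences

Identity (3) shows that $Z_B$ is the best lower bound that cannot distinguish a graph from its covers.

**Corollary 3.3.** *Let $G$ be stable, and let $B(G)$ be the right side of (2) for $p=\prod_{a\in L}h_a$ and $q=\prod_{a\in R}h_a$. Then $B(G)\le Z_B(G)\le Z(G)$.*

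*Proof.* The left side of (2) is $Z(G)$. Capacity is multiplicative over disjoint sets of variables, so lifting $\gamma$ to an $n$-cover $H$ gives $B(G)^n\le B(H)\le Z(H)$. Now apply (3). ∎

The gain over (2) is unbounded. For one edge with $d$ even and $p=q=z^{d/2}$, we have $B=2^{-d}$, whereas $Z_B=Z=\binom d{d/2}^{-1}$.

For the second application, let $T(n,t)$ count the $n\times n$ nonnegative integer matrices whose row and column sums all equal $t$. The relative volume of the Birkhoff polytope is $\nu_n=\lim_{t\to\infty}T(n,t)/t^{(n-1)^2}$.

**Corollary 3.4.** *For every $n\ge2$,*
$$\nu_n\ \ge\ \frac{(n-1)^{n(n-1)}\,e^{-n(n-2)}}{((n-1)!)^{2n-1}}.$$
*The ratio of the two sides is $(1+o(1))\sqrt n$.*

The proof is in Appendix A. By comparison, [BLP23, Theorem 1.1] gives $\nu_n\ge e^{(n-1)^2}n^{-n^2}$, which is too small by a factor $n^{(1+o(1))n}$. The guarantee of [BR24] is a factor $e^{O(n)}$.

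### 3.3 Discussion

For binary variables, both hypotheses of Theorem 3.2 imply that each $h_a$ is *Rayleigh*: $\partial_i\partial_j\log h_a\le0$ on the positive orthant for $i\ne j$. Appendix B shows that this common weakening does not imply $Z_B\le Z$. We do not know whether the bound survives when stable and log-concave factors occur in the same graph.

## 4 Bethe Approximation via Covers

In this section $G$ is positive. We give a local condition under which every locally tree-like sequence of covers computes $Z_B(G)$.

### 4.1 Monotone Factor Graphs

For nonnegative sequences, write $m\preceq m'$ if $m(k)m'(l)\ge m(l)m'(k)$ whenever $k<l$. This is the likelihood-ratio order. It is transitive on positive sequences, it survives multiplication by a common nonnegative sequence, and for distributions it implies stochastic domination. We use two further elementary facts.

**(O1)** If all adjacent $2\times2$ minors of a positive matrix have the same weak sign, then so do all its $2\times2$ minors.

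**(O2)** If $m,m'$ have supports $[s,t]$ and $[s+1,t+1]$, and $m(k)m'(k+1)\ge m(k+1)m'(k)$ for all $k$, then $m\preceq m'$.

**Definition 4.1.** $G$ is *monotone* if there are closed sets $\mathcal M_e$ of distributions on $A_e$, containing all point masses, such that the following hold for every factor $a$, every $e\in\partial a$ and all messages $m_f\in\mathcal M_f$.

**(M1)** $U_{a,e}(m)\in\mathcal M_e$.

**(M2)** For $e'\in\partial a\setminus e$, the numbers
$$J(k,l)=\sum_{c_e=k,\ c_{e'}=l}g_a(c)\prod_{f\ne e,e'}m_f(c_f)$$
satisfy $J(k,l)J(k+1,l+1)\le J(k,l+1)J(k+1,l)$.

**(M3)** The numbers
$$J'(k,s)=\sum_{c_e=k,\ |c|=s}g_a(c)\prod_{f\ne e}m_f(c_f)$$
satisfy $J'(k,s)J'(k+1,s+1)\ge J'(k,s+1)J'(k+1,s)$.

**Lemma 4.2.** *A monotone $G$ has a unique fixed point $(u^*,v^*)$. Put $\beta_e^*\propto u_e^*v_e^*$. There are numbers $\varepsilon_r\to0$ with the following property. Let $\tilde e$ be an edge in the fiber of $e$ in any cover, and suppose the factors within distance $2r$ of its endpoints induce a tree. Then the law of $\sigma_{\tilde e}$ in a random configuration is within $\varepsilon_r$ of $\beta_e^*$ in total variation.*

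*Proof.* We begin with two observations about messages in the sets $\mathcal M_f$.

First, $U_{a,e}$ reverses $\preceq$. For a change in one message, this follows from (M2), (O1) and the Cauchy–Binet formula. The outputs are positive, so transitivity gives the general case.

Second, on positive messages, $S_a(m)=\mathbb E_{\alpha_a^m}|c|$ is strictly increasing in each $m_e$. Indeed, by (M3) and (O2), the law of $|c|$ given $c_e=k$ increases with $k$ in the order $\preceq$. Its support shifts with $k$, so its mean increases strictly. Replacing $m_e$ by a different $m_e'\succeq m_e$ preserves these conditional laws and strictly raises the law of $c_e$.

Now $\Theta=U_L\circ U_R$ is continuous and order-preserving on $\prod_e\mathcal M_e$. Let $u^{-,r}$ and $u^{+,r}$ be its $r$-th iterates, started from the point masses at $0$ and at $d_e$ respectively. These sequences are monotone. They therefore converge to fixed points $u^-\preceq u^+$ of $\Theta$, which are positive. Put $v^\pm=U_R(u^\pm)$, so that $v^+\preceq v^-$.

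At a fixed point, the two endpoints of an edge assign it the same marginal. Hence
$$\sum_{a\in R}S_a(u^-)\le\sum_{a\in R}S_a(u^+)=\sum_{a\in L}S_a(v^+)\le\sum_{a\in L}S_a(v^-)=\sum_{a\in R}S_a(u^-).$$
Strict monotonicity forces $u^-=u^+$. Call this tuple $u^*$, and put $v^*=U_R(u^*)$.

Unroll the recursion for $u_e$ into a tree of depth $2r$, and feed arbitrary point masses into its last level. By induction, the output lies between $u_e^{-,r}$ and $u_e^{+,r}$. It therefore tends to $u_e^*$, uniformly over the inputs. By multilinearity, arbitrary input messages give a convex combination of such outputs. This proves uniqueness of the fixed point. By symmetry, the same uniform convergence holds for $v_e^*$.

In the cover, condition on the edges joining distance $2r-1$ to distance $2r$. The conditional law of $\sigma_{\tilde e}$ is proportional to the product of two such outputs, one from each side. It converges uniformly to $\beta_e^*$, and averaging over the conditioning finishes the proof. ∎

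### 4.2 Bethe Approximation as a Limit

The next lemma is from [YFW05]; we include the short argument.

**Lemma 4.3.** *For positive $G$, every maximizer of (1) satisfies $\beta_e\propto u_ev_e$ for some fixed point $(u,v)$.*

*Proof.* Suppose $\beta_e(k)=0$, where $e=ab$. In each of $\alpha_a,\alpha_b,\beta_e$, reset the value of $e$ to $k$ with probability $\varepsilon$. This preserves consistency, and each of the three entropies grows by $\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. Two of them enter (1) with a plus sign, so the objective increases for small $\varepsilon$. Thus all $\beta_e$ are positive.

If $\alpha_a$ had a zero, mixing it with $\prod_{e\in\partial a}\beta_e$ would again gain order $\varepsilon\log(1/\varepsilon)$. So the maximizer is interior.

Lagrange multipliers now give positive messages $u,v$ with $\alpha_a=\alpha_a^v$ on $L$, $\alpha_a=\alpha_a^u$ on $R$, and $\beta_e\propto u_ev_e$. The consistency constraints become the fixed-point equations. ∎

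Let $G_t$ be obtained from $G$ by multiplying $g_a(c)$ by $e^{t|c|}$ for every $a\in L$.

**Lemma 4.4.** *If $G_t$ is monotone for all $t\le0$, then $Z(H)^{1/n}\to Z_B(G)$ along every locally tree-like sequence of $n$-covers $H$.*

*Proof.* Put $\varphi_H(t)=\frac1n\log Z(H_t)$ and $\varphi(t)=\log Z_B(G_t)$. Let $S(t)$ be the sum of the means of the distributions $\beta_e^*$ for $G_t$.

Degrees are bounded, so for each $r$ all but $o(n)$ edges satisfy the tree hypothesis of Lemma 4.2. Hence $\varphi_H'(t)=\frac1n\mathbb E|\sigma|\to S(t)$. The function $\varphi$ is a maximum of affine functions of $t$, and by Lemmas 4.2 and 4.3 it has $S(t)$ as a subgradient. Bounded convergence gives
$$\varphi_H(0)-\varphi_H(t)\ \longrightarrow\ \int_t^0S=\varphi(0)-\varphi(t).\tag{4}$$

Let $\omega=\sum_a\log g_a(0)$. Changing one edge value in $H$ changes the weight of a configuration by at most a factor $C=C(G)$. Therefore, for $t\le0$,
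$$0\le\varphi_H(t)-\omega\le\sum_{f\in E}\log(1+Cd_f\,e^t).$$
Also $\varphi(t)\ge\omega$, using the point mass at $0$. As $t\to-\infty$, the maximizers for $G_t$ converge to this point mass, because the objective (1) for $G$ is bounded. Continuity of that objective gives $\varphi(t)\to\omega$. Letting $t\to-\infty$ in (4) proves the lemma. ∎

## 5 Proof of the Lower Bound

### 5.1 The Cut Condition

Let $H$ be a cover of a positive NFG, and let $e=ab$ be an edge of $H$ with $a$ on the left. Fix the values on a set $P$ of other edges. The *cut matrix* $K(k,l)$ is the partition function with these values fixed and with $e$ cut in two, so that $a$ sees the value $k$ and $b$ sees the value $l$.

**Definition 5.1.** A positive NFG satisfies the *cut condition* if every cut matrix of every cover satisfies
$$\operatorname{tr}(K^2)\le(\operatorname{tr}K)^2.$$

This plays the role of iterated positive correlation in [SV17]. It suffices to check that
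$$K(k,l+1)K(k+1,l)\le K(k,l)K(k+1,l+1).\tag{5}$$
Indeed, (O1) then gives $K(k,l)K(l,k)\le K(k,k)K(l,l)$, which we sum over $k,l$.

**Lemma 5.2.** *If $G$ satisfies the cut condition, it has a locally tree-like sequence of $n$-covers $H$ with $\limsup Z(H)^{1/n}\le Z(G)$.*

**Lemma 5.3.** *A positive stable NFG is monotone and satisfies the cut condition.*

**Lemma 5.4.** *A positive log-concave NFG is monotone and satisfies the cut condition.*

These lemmas are proved in Sections 5.2–5.4. We first deduce the theorem.

*Proof of Theorem 3.2.* Write $\Lambda(G)$ for the infimum in (3). Both classes are closed under taking covers and under $G\mapsto G_t$. For positive $G$, Lemmas 4.4 and 5.2–5.4 therefore give
$$\Lambda(G)\le Z_B(G)\le Z(G).\tag{6}$$

For general $G$ and $0<\varepsilon<1$, we construct a positive $G^\varepsilon$ in the same class with $g_a^\varepsilon\ge g_a$ and $g_a^\varepsilon\to g_a$ as $\varepsilon\to0$.

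- In the stable case, replace each $z_e^k$ in $h_a$ by $(z_e+\varepsilon)^k(1+\varepsilon z_e)^{d_e-k}$. Stability is preserved because $z\mapsto(z+\varepsilon)/(1+\varepsilon z)$ preserves the upper half-plane.
- In the log-concave case, convolve each $\phi_a$ and $w_{a,e}$ with $k\mapsto\varepsilon^{|k|}$ and restrict to the original range. Convolution preserves log-concavity.

Then $Z_B(G)\le Z_B(G^\varepsilon)\le Z(G^\varepsilon)\to Z(G)$. The objective (1) is jointly upper semicontinuous in the local functions and the pseudo-marginal, and the pseudo-marginals form a compact set. Thus $Z_B(G^\varepsilon)\to Z_B(G)$. Since $\Lambda(G)\le\Lambda(G^\varepsilon)\le Z_B(G^\varepsilon)$, both inequalities in (6) hold for $G$.

Finally, a pseudo-marginal of $G$ lifts to any $n$-cover $H$. Hence $Z_B(G)^n\le Z_B(H)\le Z(H)$, which gives $Z_B(G)\le\Lambda(G)$. ∎

### 5.2 Proof of the Lower Bound under the Cut Condition

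To *switch* two edges $a_1b_1,a_2b_2$ in one fiber is to replace them by $a_1b_2,a_2b_1$. The result is again a cover.

**Lemma 5.5.** *Suppose $G$ satisfies the cut condition, and let $\delta>0$. There is $N=N(G,\delta)$ such that, among any $N$ edges in one fiber of any cover, two can be switched while multiplying the partition function by at most $1+\delta$.*

*Proof.* Let the edges be $e_i=a_ib_i$. They are vertex-disjoint because they lie in one fiber. For a random configuration $\sigma$, define the random matrices
$$\xi_i(k,l)=\frac{g_{a_i}(\sigma^{i,k})\,g_{b_i}(\sigma^{i,l})}{\sum_s g_{a_i}(\sigma^{i,s})\,g_{b_i}(\sigma^{i,s})},$$
where $\sigma^{i,k}$ is $\sigma$ with the value of $e_i$ replaced by $k$. By positivity, their Frobenius norms are at most some $C=C(G)$.

For random matrices put
$$\langle\xi,\eta\rangle=\mathbb E\operatorname{tr}(\xi\eta^{\mathsf T}),\qquad[\xi,\eta]=\mathbb E\operatorname{tr}(\xi\eta).$$
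The first is an inner product, and in its norm $|[\xi,\eta]|\le\|\xi\|\|\eta\|$. Summing first over the values of the edges in question gives two identities.

1. Switching $e_i$ and $e_j$ multiplies the partition function by $[\xi_i,\xi_j]$.
2. If $e_j\notin P$, then $\mathbb E[\xi_j\mid\sigma_P]=K/\operatorname{tr}K$, where $K$ is the cut matrix of $e_j$ with $\sigma_P$ fixed.

By the second identity and the cut condition, $\eta_j=\mathbb E[\xi_j\mid\sigma_P]$ satisfies $[\eta_j,\eta_j]\le1$.

Choose an integer $T$ such that $\theta=C/\sqrt T$ satisfies $11C\theta\le\delta$. By Ramsey's theorem, for large $N$ we may pass to a subfamily of any prescribed size in which all $\langle\xi_i,\xi_j\rangle$ with $i\ne j$ lie in one interval $[\kappa,\kappa+\theta^2]$, where $\kappa\ge-C^2$.

Take a set $I_1$ of $T$ indices from this subfamily. Let $P$ consist of all edges at $a_i$ or $b_i$ for $i\in I_1$. Then $e_j\notin P$ for $j\notin I_1$. The number of possible values of $\sigma_P$ is bounded in terms of $G$ and $T$. So, if the subfamily is large enough, the pigeonhole principle gives a set $I_2$ of $T$ further indices with $\|\eta_j-\eta_{j'}\|\le\theta$ for all $j,j'\in I_2$. Let $\eta$ be one of these $\eta_j$.

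Let $X$ and $Y$ be the averages of the $\xi_i$ over $I_1$ and $I_2$. Then
$$\|X-Y\|^2\le2\Big(\frac{C^2}T+\big(1-\tfrac1T\big)(\kappa+\theta^2)\Big)-2\kappa\le6\theta^2.$$
The matrix $X$ is a function of $\sigma_P$, and conditional expectation is a contraction. Hence $\|X-\mathbb E[Y\mid\sigma_P]\|\le3\theta$. It follows that $\|X-\eta\|\le4\theta$ and $\|Y-\eta\|\le7\theta$. Therefore
$$[X,Y]\le[\eta,\eta]+11C\theta\le1+\delta.$$
Since $[X,Y]$ is the average of $[\xi_i,\xi_j]$ over $I_1\times I_2$, some pair has the required property. ∎

*Proof of Lemma 5.2.* Fix $\ell$, and call a cycle *short* if its length is at most $\ell$. For an edge $f$ of a cover, let $\gamma(f)$ be the length of a shortest cycle through $f$, or $\ell+1$ if $f$ is on no short cycle. Call two edges *far apart* if the distance between their endpoint sets exceeds $\ell$.

Suppose we switch far-apart edges $e_1=a_1b_1$ and $e_2=a_2b_2$, both on short cycles. We claim that $\sum_f\gamma(f)$ strictly increases.

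Because the edges are far apart, a new short cycle must use both new edges, together with an old path from $a_1$ to $b_1$ and an old path from $a_2$ to $b_2$. Its length is thus the sum of the lengths of two old cycles, one through $e_1$ and one through $e_2$. Each old edge on it lies on one of these shorter cycles, so no old edge has its value of $\gamma$ reduced. Both new edges have value at least $\min\{\ell+1,\gamma(e_1)+\gamma(e_2)\}$, which exceeds $\gamma(e_1)$ and $\gamma(e_2)$. This proves the claim.

Put $\delta=\ell^{-2}$. Since degrees are bounded, there is $N_0=N_0(G,\ell)$ such that any $N_0$ edges include $N(G,\delta)$ pairwise far-apart edges in one fiber.

Start with $n$ disjoint copies of $G$. While at least $N_0$ edges lie on short cycles, choose such a family among them and apply Lemma 5.5. By the claim, the process stops after at most $(\ell+1)|E|n$ switches. The final cover $H$ has fewer than $N_0$ edges on short cycles, and
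$$Z(H)^{1/n}\le(1+\ell^{-2})^{(\ell+1)|E|}\,Z(G).$$
Take $n=\ell N_0$ and let $\ell\to\infty$. ∎

### 5.3 Proof of Lemma 5.3

Let $\mathcal S$ consist of zero and the real stable polynomials with nonnegative coefficients. We use the following standard facts [BBL09, Wag11]. The class $\mathcal S$ is closed under:

- products, positive scaling of variables and limits of bounded degree;
- derivatives in nonnegative directions and setting a variable to zero, and hence extraction of coefficients;
- reversal $p\mapsto z^dp(1/z)$ in all variables at once;
- homogenization;
- polarization, which for a variable of degree at most $d$ replaces $z^k$ by $\binom dk^{-1}$ times the $k$-th elementary symmetric polynomial in $z_1,\dots,z_d$.

In addition, if $p_{00}+p_{10}z+p_{01}y+p_{11}zy\in\mathcal S$, then $p_{00}p_{11}\le p_{10}p_{01}$. We draw two consequences.

**(S1)** If $p\in\mathcal S$ has degree at most $d$ in each of $z,y$, then its *contraction* $\sum_k\binom dk^{-1}[z^ky^{d-k}]p$ lies in $\mathcal S$. To see this, polarize $z$ and $y$, apply $\prod_{i=1}^d(\partial_{z_i}+\partial_{y_i})$, and set the new variables to zero.

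**(S2)** If $\sum p_{k,l}z^ky^l\in\mathcal S$, then $p_{k,l}\,p_{k+1,l+1}\le p_{k+1,l}\,p_{k,l+1}$. To see this, apply $\partial_z^k\partial_y^l$, polarize, set all but one copy of each variable to zero, and use the inequality above. The numerical factors cancel.

Let $\mathcal M_e$ consist of the distributions $m$ for which
$$\widehat m(z)=\sum_k\binom{d_e}k^{1/2}m(k)z^k$$
lies in $\mathcal S$. This set is closed and contains the point masses. Multiplying $h_a$ by $y^{d_f}\widehat m_f(1/y)$ and contracting $z_f$ with $y$ sums out the edge $f$ against $m_f$, since the binomial coefficients cancel. By (S1), this operation preserves $\mathcal S$.

Summing out all edges except $e$ proves (M1). Summing out all edges except $e,e'$ and applying (S2) proves (M2).

For (M3), first homogenize $h_a$, whose degree is $\Delta=\sum_{f\in\partial a}d_f$. Summing out all edges except $e$ then gives
$$\sum_{k,s}\binom{d_e}k^{1/2}J'(k,s)\,z^ky^{\Delta-s}\in\mathcal S.$$
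Now (S2) is exactly (M3).

For the cut condition, take a cover and multiply the polynomials $h_a(z)$ of its left factors by the reversals, in variables $y$, of those of its right factors. For each edge $f$ fixed to a value $j$, extract the coefficient of $z_f^jy_f^{d_f-j}$. Contract every other edge except $e$. Up to a positive constant, the result is
$$\sum_{k,l}\binom{d_e}k^{1/2}\binom{d_e}l^{1/2}K(k,l)\,z_e^ky_e^{d_e-l}\in\mathcal S,$$
and (S2) gives (5). ∎

### 5.4 Proof of Lemma 5.4

The main step is a correlation inequality for integer flows. A *network* $D$ is a finite directed multigraph without loops, with a summable log-concave weight $w_f:\mathbb Z\to\mathbb R_{\ge0}$ on each arc. For an integer vector $y$ on the vertices, put
$$W_D(y)=\sum_{x:\ \operatorname{div}x=y}\ \prod_f w_f(x_f),$$
where $x$ ranges over integer vectors on the arcs and $\operatorname{div}$ is outflow minus inflow. Reversing an arc and reflecting its weight leaves $W_D$ unchanged.

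**Lemma 5.6 (Flow Inequality).** *Let $o,p,q$ be vertices of a network, not necessarily distinct. Put $\lambda=\mathbf 1_p-\mathbf 1_o$ and $\mu=\mathbf 1_q-\mathbf 1_o$. Then for every $y$,*
$$W_D(y)\,W_D(y+\lambda+\mu)\le W_D(y+\lambda)\,W_D(y+\mu).$$

*Proof.* We use induction on the number of arcs. We may assume $p,q\ne o$, since otherwise equality holds. We may also assume that all weights are strictly positive on $\mathbb Z$: convolve them with $\varepsilon^{|k|}$ and use the continuity of $W_D(y)$ in the $\ell^1$ norms of the weights.

If the left side is nonzero, then $\lambda+\mu$ sums to zero on each connected component. So $o,p,q$ lie in one component. This settles the case with no arcs. In general it lets us discard the other components, which contribute the same factor to both sides. Thus $D$ is connected, and $W_D$ is positive on every vector with sum zero.

*Case 1: $p\ne q$ and $D-p$ is disconnected.* Let $D'$ be induced by $p$ and the component of $D-p$ containing $o$. Let $D''$ be induced by $p$ and the remaining vertices. For a zero-sum vector $y$, let $y'$ and $y''$ be the zero-sum vectors on these networks that agree with $y$ away from $p$. Then
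$$W_D(y)=W_{D'}(y')\,W_{D''}(y'').$$
We have $\lambda'=\lambda$, $\lambda''=0$ and $\mu'\in\{\mu,\lambda\}$. The factors from $D''$ are therefore the same on both sides, and induction applies to $D'$.

*Case 2: $p\ne q$ and $D-p$ is connected.* Orient every arc $f$ at $p$ away from $p$, and let $r_f$ be its head. Let $x$ now denote the values on these arcs only. Put $y^0=y|_{D-p}+y_p\mathbf 1_o$ and, for $j=0,1$,
$$V_j(x)=W_{D-p}\Big(y^0+j\mu+\sum_f x_f(\mathbf 1_{r_f}-\mathbf 1_o)\Big)>0.$$
For $i,j\in\{0,1\}$ we then have
$$W_D(y+i\lambda+j\mu)=\sum_{|x|=y_p+i}V_j(x)\prod_f w_f(x_f).\tag{7}$$
The induction hypothesis for $D-p$, with the triple $(o,r_f,q)$, shows that $\rho=V_1/V_0$ is nonincreasing in each $x_f$.

Let $Q=\prod_f Q_f$ be a product of finite integer intervals. If $Q$ meets the hyperplane $|x|=y_p+i$, let $\pi_i^Q$ be the distribution on the intersection proportional to $V_0(x)\prod_f w_f(x_f)$, with expectation $\mathbb E_i^Q$. We will show that, whenever both sides are defined,
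$$\mathbb E_1^Q\rho\le\mathbb E_0^Q\rho.\tag{8}$$
By (7), letting $Q$ exhaust the lattice turns (8) into the desired inequality.

We first compare single coordinates. Let $D^Q$ be $D$ with the weights at $p$ restricted to the intervals $Q_f$. For $k\in Q_f$, the probability $\pi_i^Q(x_f=k)$ is proportional to $w_f(k)M_i(k)$, where
$$M_i(k)=W_{D^Q-f}\big(y+i\lambda+k(\mathbf 1_{r_f}-\mathbf 1_p)\big).$$
The induction hypothesis for $D^Q-f$, with the triple $(p,o,r_f)$, gives
$$M_1(k)M_0(k+1)\le M_0(k)M_1(k+1).$$
Moreover, $M_i(k)>0$ exactly when $y_p+i-k$ lies in the interval $\sum_{f'\ne f}Q_{f'}$. By (O2), $M_0\preceq M_1$. Hence
$$\pi_1^Q(x_f\ge k)\ge\pi_0^Q(x_f\ge k)\quad\text{for all }f,k.\tag{9}$$

We now prove (8) by induction on the size of $Q$. If $\pi_0^Q$ is a point mass at $x^0$, then (9) shows that $\pi_1^Q$ is supported on $\{x\ge x^0\}$. In that case (8) follows from the monotonicity of $\rho$.

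Otherwise, since $|x|$ is constant under $\pi_0^Q$,
$$\sum_{f,k}\operatorname{Cov}_{\pi_0^Q}\big(\rho,\mathbf 1[x_f\ge k]\big)=0.$$
Events of probability zero or one contribute nothing, and some event in the sum is not of that kind. So there is an event $\{x_f\ge k\}$ with probability $\tau_0\in(0,1)$ and nonpositive covariance.

This event and its complement split $Q$ into smaller boxes $Q^+$ and $Q^-$ with $\mathbb E_0^{Q^+}\rho\le\mathbb E_0^{Q^-}\rho$. By (9), $\tau_1=\pi_1^Q(Q^+)\ge\tau_0$. Apply (8) to each smaller box that has positive $\pi_1^Q$-probability. We obtain
$$\mathbb E_1^Q\rho\le\tau_1\mathbb E_0^{Q^+}\rho+(1-\tau_1)\mathbb E_0^{Q^-}\rho\le\tau_0\mathbb E_0^{Q^+}\rho+(1-\tau_0)\mathbb E_0^{Q^-}\rho=\mathbb E_0^Q\rho.$$

*Case 3: $p=q$.* If $o,p$ are the only vertices, then $i\mapsto W_D(y+i\lambda)$ is a convolution of log-concave sequences, and the claim follows. Otherwise choose a third vertex $r$ and put $\kappa=\mathbf 1_r-\mathbf 1_o$. Cases 1 and 2, for the triples $(o,p,r)$ and $(p,o,r)$, give
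$$W_D(y)\,W_D(y+\lambda+\kappa)\le W_D(y+\lambda)\,W_D(y+\kappa),$$
$$W_D(y+2\lambda)\,W_D(y+\kappa)\le W_D(y+\lambda)\,W_D(y+\lambda+\kappa).$$
Multiply these and cancel the common positive factors. ∎

*Proof of Lemma 5.4.* Let $\mathcal M_e$ be the set of log-concave distributions on $A_e$. It is closed and contains the point masses. For $I\subseteq\partial a$, let $\chi_I$ be the convolution of the sequences $w_{a,f}m_f$ over $f\in\partial a\setminus I$, and put $\psi_I(k)=\sum_j\phi_a(k+j)\chi_I(j)$. Both are log-concave. Conditions (M1)–(M3) follow from
$$U_{a,e}(m)(k)\propto w_{a,e}(k)\,\psi_{\{e\}}(k),$$
$$J(k,l)=w_{a,e}(k)\,w_{a,e'}(l)\,\psi_{\{e,e'\}}(k+l),$$
$$J'(k,s)=w_{a,e}(k)\,\phi_a(s)\,\chi_{\{e\}}(s-k).$$

For the cut condition, take a cover with cut edge $e=ab$. Build a network $D$ on its factors and one new vertex $o$, with the following arcs:

- an arc $o\to a'$ of weight $\phi_{a'}$ for each left factor $a'$;
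- an arc $b'\to o$ of weight $\phi_{b'}$ for each right factor $b'$;
- an arc $a'\to b'$ of weight $w_{a',f}w_{b',f}$ for each edge $f=a'b'$ other than $e$, restricted to a single value if $f$ is fixed.

With $\lambda=\mathbf 1_a-\mathbf 1_o$ and $\mu=\mathbf 1_b-\mathbf 1_o$, we have
$$K(k,l)=w_{a,e}(k)\,w_{b,e}(l)\,W_D(-k\lambda+l\mu).$$
Lemma 5.6 at $y=-(k+1)\lambda+l\mu$ gives (5). ∎

## A Example (Birkhoff Polytope)

We prove Corollary 3.4. Take the graph $K_{n,n}$ with all $d_e=t$. Give $2n-1$ of the factors the local function $\mathbf 1[|c|=t]$. The last constraint follows from the others, so give the last factor the constant function $1$. This NFG is log-concave, and its partition function is $T(n,t)$.

At each constrained factor, let $\alpha_a$ be uniform on the $C=\binom{t+n-1}{n-1}$ allowed configurations. Every edge then has marginal
$$\beta(k)=\binom{t-k+n-2}{n-2}\Big/C.$$
At the last factor use the product of these marginals. Theorem 3.2 gives
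$$\log T(n,t)\ge(2n-1)\log C-n(n-1)\,\mathcal H(\beta).$$

Let $t\to\infty$. Then $C\sim t^{n-1}/(n-1)!$, and $t\beta(k)-(n-1)(1-k/t)^{n-2}\to0$ uniformly in $k$. Passing to a Riemann integral gives
$$\mathcal H(\beta)=\log t-\log(n-1)+\frac{n-2}{n-1}+o(1).$$
The powers of $t$ combine to $t^{(n-1)^2}$, and the stated bound on $\nu_n$ follows.

Canfield and McKay [CM09] proved that
$$\nu_n=(1+o(1))\,\frac{e^{n^2+1/3}}{(2\pi)^{n-1/2}\,n^{n(n-1)}}.$$
To compare, use the expansions
$$\log(n-1)!=\big(n-\tfrac12\big)\log n-n+\tfrac12\log2\pi+\tfrac1{12n}+O(n^{-3}),$$
$$n(n-1)\log(n-1)=n(n-1)\log n-n+\tfrac12+o(1).$$
They show that the logarithm of our bound is
$$n^2+\tfrac13-\big(n-\tfrac12\big)\log2\pi-n(n-1)\log n-\tfrac12\log n+o(1).$$
This equals $\log\nu_n-\frac12\log n+o(1)$. ∎

## B Example (Rayleigh Factors)

**Proposition B.1.** *There is a binary NFG with two factors, both having Rayleigh polynomials, for which $Z<Z_B$.*

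*Proof.* Let $V$ be the disjoint union of sets $A_i,B_i,C_i,D_i$ for $i\in\mathbb Z_6$. All have size two, except that $A_0$ has size three, so $|V|=49$. Write $A=\bigcup_iA_i$, and similarly for the other letters. Define two graphs on $V$ as unions of complete bipartite graphs, oriented as shown:
$$P_+:\quad A_i\to B_i,\quad C_i\to D_i,\quad A\to D;$$
$$P_-:\quad B_i\to A_{i+1},\quad D_i\to C_{i+1},\quad B\to C.$$
They have two properties.

1. *A nonempty set with a perfect matching in both graphs has at least 12 elements.* The union of the two matchings consists of directed cycles. No arc returns from $C\cup D$ to $A\cup B$, so each such cycle has length divisible by 12.

2. *In each undirected graph, any two vertices lie on a cycle of length at most 8.* In $P_+$, two vertices of one block $A_i\cup B_i$ or $C_i\cup D_i$ lie on a 4-cycle. Every vertex lies on a two-edge path inside its block with both ends in $A$ or both ends in $D$. Two such paths from different blocks close up, through the edges between $A$ and $D$, into a cycle of length 6 or 8. The same argument applies to $P_-$.

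For a graph $P$, let $M_P(s)=\sum_M(-\varepsilon)^{|M|}s^{V(M)}$, summed over matchings, where $s^I=\prod_{i\in I}s_i$. Write $\Delta_{ij}f=\partial_if\,\partial_jf-f\,\partial_i\partial_jf$. The Heilmann–Lieb path identity [HL72] reads
$$\Delta_{ij}M_P=\sum_{\gamma}\varepsilon^{|\gamma|}\big(s^{\operatorname{int}\gamma}M_{P-\gamma}\big)^2.$$
The sum is over paths $\gamma$ from $i$ to $j$, with $|\gamma|$ edges and interior $\operatorname{int}\gamma$, and $P-\gamma$ omits all vertices of the path.

On $[-1,1]^V$, all these matching polynomials are $1+O(\varepsilon)$. Keep the two paths supplied by property 2 and apply the AM–GM inequality. For small $\varepsilon$ this gives
$$\Delta_{ij}M_{P_\pm}\ge\varepsilon^4\prod_{k\ne i,j}|s_k|.$$
Put $f_\pm=M_{P_\pm}\pm\varepsilon^5s^V$. For small $\varepsilon$ these functions are positive on the cube, and there
$$\Delta_{ij}f_\pm=\Delta_{ij}M_{P_\pm}\mp\varepsilon^5s^{V\setminus\{i,j\}}M_{P_\pm-i-j}\ge0.$$

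Join two factors by parallel binary edges indexed by $V$, and set $g_\pm(\sigma)=f_\pm(2\sigma-\mathbf 1)$. Their polynomials are
$$h_\pm(z)=f_\pm\Big(\frac{z-1}{z+1}\Big)\prod_i(1+z_i),$$
which are therefore Rayleigh.

Each $f_\pm$ has constant term $1$ and no linear terms. Thus $\alpha_\pm=2^{-49}g_\pm$ are distributions with uniform marginals, and substituting them into (1) gives $Z_B\ge2^{49}$. On the other hand, Parseval's identity, property 1 and the oddness of $|V|$ give
$$Z=2^{49}\big(1-\varepsilon^{10}+O(\varepsilon^{12})\big).$$
Hence $Z<Z_B$ for small $\varepsilon$. ∎
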